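# Shortest Exact Formulas for Expected Hypervolume Improvement and the Optimality of Box Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Expected Hypervolume Improvement (EHVI) is a standard infill criterion in multi-objective Bayesian global optimization. It is usually computed by cutting the non-dominated space into boxes, each of which contributes one product of univariate functions. This paper asks how much shorter an exact formula can be if subtraction and arbitrary univariate functions are allowed. For $d$ objectives and Pareto-front approximation sets in general position, the largest possible saving is a factor of exactly $d-1$ for $d\le 6$, and a factor of $\Theta(2^{d/2}/\sqrt d)$ in general. Box decomposition is therefore optimal on every such set, up to a factor that does not depend on the number $n$ of points. The proof uses two exact counting formulas, one for the minimum number of boxes and one for the rank of every matrix unfolding of the EHVI. For random points on a linear front, the expected number of boxes is asymptotically $(d-1)^{d-2}n$. If objective values may be tied, the number of boxes can be of the order of the $(d-1)$-th power of the shortest formula length, and no larger. All results also hold for the Probability of Improvement (PoI).

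## 1 Introduction

When objective functions are expensive, multi-objective Bayesian global optimization replaces them by Gaussian process models and chooses the next evaluation by maximizing an infill criterion. During one such maximization the Pareto-front approximation set stays fixed, while the criterion is evaluated at many candidate solutions. It is thus natural to derive a formula once and to reuse it. The length of this formula then governs the cost of the search.

Exact EHVI formulas were first obtained from a full grid of cells [9], and Couckuyt et al. [7] made them shorter by using larger cells. Yang et al. [24] showed that any partition of the non-dominated space into boxes can be used. They obtained $n+1$ boxes in the 2-D case and $2n+1$ boxes in the 3-D case. For $d\ge4$ they left the exact number open, and they suggested that it is the number of local lower bounds. In general position, a partition of this size follows from a result of Wulcan on monomial ideals [23]. The number of local lower bounds is $\Theta(n^{\lfloor d/2\rfloor})$ in the worst case [13].

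Partitions are not the only source of exact formulas. The WFG scheme [22], applied to the EHVI by Zhao et al. [25], both adds and subtracts boxes. So do inclusion–exclusion formulas based on the Scarf complex [12]. One could also use factors that do not come from intervals at all. The known lower bounds concern a worst-case family for partitions [13], one particular algorithm [14], or the worst-case running time (see [2] and the recent account in [10]). They do not exclude that, for a given front, some other formula is shorter than the box formula by a power of $n$.

This paper determines how large the saving can be. To our knowledge, it gives the first lower bound that applies to all sums of products, holds for every front in general position, and matches the number of boxes up to a factor depending only on $d$. This factor is determined exactly for $d\le6$ and up to an absolute constant for all $d$.

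Section 2 fixes the notation and the class of formulas. Section 3 defines the combinatorial objects that are counted. Section 4 proves the counting formulas and the main theorem. Section 5 analyses random fronts and lattice fronts, and Section 6 concludes.

## 2 Exact EHVI Formulas

### 2.1 Notations

All $d\ge2$ objectives are maximized. The relations $\le$ and $<$ between vectors are required to hold in every coordinate. A box is a product of intervals $(l_i,u_i]$ or $(l_i,\infty)$.

| Symbol | Description |
|---|---|
| $[d]$ | The set $\{1,\dots,d\}$ |
| $r$ | Reference point |
| $\mathcal P$ | A set of $n\ge1$ mutually non-dominated points $p>r$ |
| $D(\mathcal P)$ | Dominated space $\bigcup_{p\in\mathcal P}(r,p]$ |
| $U=U(\mathcal P)$ | Non-dominated space $(r,\infty)\setminus D(\mathcal P)$ |
| $N(\mathcal P)$ | Minimum number of boxes in a partition of $U$ |
| $\mu,\sigma$ | Means and positive standard deviations of independent Gaussian predictions |
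| $\Phi$ | Standard normal distribution function |
| $\mathbf 1_A$, $\mathbf 1[\,\cdot\,]$ | Indicator of a set or of a statement |

### 2.2 Structure of exact formulas

By Fubini's theorem,

$$\mathrm{EHVI}(\mu,\sigma)=\int_U\prod_{i=1}^d\Phi\Big(\frac{\mu_i-y_i}{\sigma_i}\Big)\,dy. \tag{1}$$

The integral over one box is a product of $d$ univariate factors. Each of the formulas mentioned above is a sum of such products.

The *rank* of a function $f$ on a product set is the least $R$ for which

$$f(x)=\sum_{k=1}^R\prod_{i=1}^d f_{k,i}(x_i)$$

with arbitrary real functions $f_{k,i}$. Let $R(\mathcal P)$ be the rank of $\mathbf 1_U$ on $(r,\infty)$. Clearly $R(\mathcal P)\le N(\mathcal P)$. The following lemma shows that $R(\mathcal P)$ is the length of the shortest exact EHVI formula, even if the formula only has to be valid locally.

**Lemma 1.** *There is a formula $\mathrm{EHVI}=\sum_k\prod_i f_{k,i}(\mu_i,\sigma_i)$ with $R(\mathcal P)$ terms. No formula with fewer terms is correct on a nonempty open set of means, even for one fixed $\sigma$.*

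*Proof.* The coordinates of $\mathcal P$ cut each axis $(r_i,\infty)$ into intervals $I_{i,j}$. On each resulting cell, $\mathbf 1_U$ has a constant value $\tau(j_1,\dots,j_d)$, and the finite array $\tau$ has rank $R(\mathcal P)$. By (1),

$$\mathrm{EHVI}=\sum_{j_1,\dots,j_d}\tau(j_1,\dots,j_d)\prod_i g_{i,j_i},\qquad g_{i,j}=\int_{I_{i,j}}\Phi\Big(\frac{\mu_i-y}{\sigma_i}\Big)dy .$$

Inserting a shortest decomposition of $\tau$ proves the first claim.

Fix $\sigma$, and suppose that $\sum_jc_jg_{i,j}$ vanishes on an open interval of values $\mu_i$. By analyticity it vanishes everywhere. Let $c$ be the step function with value $c_j$ on $I_{i,j}$ and value $0$ below $r_i$. The second derivative of $\sum_jc_jg_{i,j}$ is a combination of distinct translates of a Gaussian density, and its coefficients are the jumps of $c$. These translates are linearly independent, so $c=0$.

Hence, for each $i$, every open interval contains points at which the evaluation matrix of the $g_{i,j}$ is invertible. Evaluate a given formula on the grid of these points and apply the inverse matrices along each axis. This yields a decomposition of $\tau$ with the same number of terms. ∎

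## 3 Definitions

**Definition 1 (General position).** The set $\mathcal P$ is in general position if no two of its points agree in any coordinate.

General position is assumed everywhere below, except in Section 5.2.

**Definition 2 (Face [19, 1, 11]).** For $F\subseteq\mathcal P$, let $\wedge F$ be the coordinatewise minimum, with $\wedge\emptyset=(\infty,\dots,\infty)$. The *block* of $p\in F$ is

$$A_p(F)=\{i\in[d]:p_i=(\wedge F)_i\}.$$

The set $F$ is a *face* if all its blocks are nonempty and no $q\in\mathcal P$ satisfies $q>\wedge F$.

The faces form the Scarf complex of $\mathcal P$. The blocks of a nonempty face partition $[d]$.

**Definition 3 (Essential face, splitting).** A face is *essential* if each of its blocks has at least two elements. Its *weight* is

$$w(F)=\prod_{p\in F}\big(|A_p(F)|-1\big).$$

A set $S\subseteq[d]$ *splits* $F$ if every block meets both $S$ and $[d]\setminus S$.

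The empty face is essential, has weight $1$, and is split by every $S$. Each single point is an essential face of weight $d-1$. Every split face is essential.

**Example 1.** Let $\mathcal P=\{p,q\}$ with $p=(1,1,2,2)$ and $q=(2,2,1,1)$. The essential faces are $\emptyset,\{p\},\{q\},\{p,q\}$, with weights $1,3,3,1$. The last face has blocks $\{1,2\}$ and $\{3,4\}$. It is split by $\{1,3\}$ but not by $\{1,2\}$.

**Definition 4 (Corner, local lower bound).** Let $z$ be a vector with $z_i\in\{r_i,\infty\}\cup\{p_i:p\in\mathcal P\}$ for all $i$. A point $p$ *owns* coordinate $i$ if $p_i=z_i$. The vector $z$ is a *corner* if every owner $p$ satisfies $p\ge z$ and no $q\in\mathcal P$ satisfies $q>z$. Coordinate $i$ is *single* if $z_i=r_i$, or if it has an owner that owns no other coordinate. A *local lower bound* is a corner in which all coordinates are single.

This is the usual description of local bounds by their defining points [14]. A corner with an infinite coordinate has no owners. Therefore the corners without single coordinates are exactly the vectors $\wedge F$ with $F$ an essential face.

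**Definition 5 (Chain).** A chain is a sequence of points along which one coordinate strictly increases and all others strictly decrease.

Slicing along the increasing coordinate partitions the dominated space of a chain of $\nu$ points into $\nu$ boxes.

## 4 Shortest EHVI Formulas

Let $\kappa_d$ be the supremum of $N(\mathcal P)/R(\mathcal P)$ over all $\mathcal P\subset\mathbb R^d$ in general position, and put

$$B_d=2^{-d/2}\binom d{\lfloor d/2\rfloor}\sim\sqrt{\frac2\pi}\cdot\frac{2^{d/2}}{\sqrt d}.$$

**Theorem 1.** *For $2\le d\le6$, $\kappa_d=d-1$. For every $d\ge2$,*

$$B_d/\sqrt2\ \le\ \kappa_d\ \le\ 7B_d .$$

Sections 4.1 and 4.2 prove the two counting formulas. Section 4.3 compares them, and Section 4.4 constructs the fronts needed for the lower bound on $\kappa_d$.

### 4.1 Counting the boxes of a non-dominated space

The partition in the next lemma is known [23], and an analogous one exists for the dominated space [13, 14]. A proof is included for completeness.

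**Lemma 2.** *$N(\mathcal P)$ equals the number of local lower bounds.*

*Proof.* Given $y\in U$, define $l_1,\dots,l_d$ in this order by

$$l_k=\max\big(\{r_k\}\cup\{q_k: q\in\mathcal P,\ q_j>l_j\text{ for }j<k,\ q_j\ge y_j\text{ for }j>k\}\big). \tag{2}$$

For $k=0,\dots,d$, no $q$ has $q_j>l_j$ for all $j\le k$ and $q_j\ge y_j$ for all $j>k$. This holds for $k=0$ because $y\in U$, and for $k\ge1$ by (2). It follows that $l<y$ and that no $q$ satisfies $q>l$. If $l_k>r_k$, the owner $p^k$ of $k$ exceeds $l$ in all other coordinates. Thus $l$ is a local lower bound, and $y$ lies in the box $(l,u]$ with

$$u_j=\min\{p^k_j:k<j,\ l_k>r_k\},\qquad\min\emptyset=\infty .$$

Conversely, let $l$ be a local lower bound and let $y\in(l,u]$. Then $y\in U$, and by induction on $k$ the rule (2) returns $l$. Indeed, each $q$ admitted in step $k$ exceeds $l$ outside coordinate $k$, so $q_k\le l_k$, and $p^k$ is admitted if $l_k>r_k$. Hence these boxes partition $U$.

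Finally, let $l\ne l'$ be local lower bounds, say with $l'_k<l_k$. Add a small $\varepsilon>0$ to all coordinates of both. The resulting points lie in $U$, but their coordinatewise minimum is at most $p^k$. So no box inside $U$ contains both. ∎

**Theorem 2.** *$N(\mathcal P)=\sum_F w(F)$, where $F$ ranges over the essential faces.*

*Proof.* Define two operations on a corner $z$.

- *Raising* a single coordinate $i$ replaces $z_i$ by the minimum of $p_i$ over the owners $p$ of the other coordinates, or by $\infty$ if there are none.
- *Lowering* a non-single coordinate $i$ replaces $z_i$ by $\max(\{r_i\}\cup\{q_i:q_j>z_j\text{ for all }j\ne i\})$.

By general position, raising strictly increases $z_i$. It produces a corner in which $i$ is not single. Lowering $i$ then restores $z_i$: every admitted $q$ has $q_i\le z_i$, and the former owner of $i$, if there was one, is admitted.

Lowering strictly decreases $z_i$. An admitted $q$ cannot have $q_i>z_i$, since $z$ is a corner, nor $q_i=z_i$, since $i$ is not single. The result is a corner in which $i$ is single. Raising $i$ then restores $z_i$, because either the former owner of $i$ still owns another coordinate, or $z_i=\infty$ and there were no owners.

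The two operations are thus inverse to each other. Lowering $i$ adds $i$ to the set of single coordinates. It also adds $j$ if the former owner of $i$ owned exactly $\{i,j\}$. It makes no other change to this set.

Start from a local lower bound and repeatedly raise the single coordinate of smallest index. The set of single coordinates shrinks in each step, so the process ends at $\wedge F$ for an essential face $F$. The local lower bounds that lead to a given $F$ correspond bijectively to the sequences of lowerings from $\wedge F$ such that

1. each lowered coordinate is the smallest single coordinate just after it is lowered, and
2. all coordinates are single at the end.

By condition 1, the coordinates are lowered in decreasing order. If $F=\emptyset$, all $d$ coordinates must be lowered, which gives one sequence.

If $F\neq\emptyset$, each block $A_p$ contains exactly one coordinate $j_p$ that is never lowered. It becomes single when the smallest element of $A_p\setminus\{j_p\}$ is lowered. The choice of the $j_p$ determines the sequence, and condition 1 holds if and only if $j_p\ne\min A_p$ for all $p$. This gives $w(F)$ sequences. Lemma 2 completes the proof. ∎

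Let $e$ be the number of essential faces with two points. Theorem 2 recovers the counts of [24] and continues them:

| $d$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $N(\mathcal P)$ | $n+1$ | $2n+1$ | $3n+1+e$ | $4n+1+2e$ |

An essential face has at most $d/2$ points. The known bounds $N\ge(d-1)n+1$ [15] and $N=O(n^{\lfloor d/2\rfloor})$ [13] therefore follow at once.

### 4.2 Ranks of the unfoldings

Let $\emptyset\ne S\subsetneq[d]$ and $T=[d]\setminus S$. Regard $\mathbf 1_U$ as a matrix with rows indexed by $(y_i)_{i\in S}$ and columns indexed by $(y_i)_{i\in T}$, and let $R_S(\mathcal P)$ be its rank. A product of univariate functions is a matrix of rank at most one. This gives the standard bound $R(\mathcal P)\ge R_S(\mathcal P)$ (compare [16]).

**Theorem 3.** *$R_S(\mathcal P)$ equals the number of faces split by $S$.*

*Proof.* Put $\mathrm{cl}_S F=\{p\in\mathcal P:p_i\ge(\wedge F)_i\text{ for all }i\in S\}$, and call such sets *$S$-closed*. They are exactly the sets $\{p:p_i\ge y_i\text{ for all }i\in S\}$ with $y>r$. Let $\mathrm{ex}_S X$ consist of the points of $X$ that attain the minimum of $X$ in some coordinate of $S$.

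If $X$ is $S$-closed, then $X=\mathrm{cl}_S\,\mathrm{ex}_SX$. Deleting any subset of $\mathrm{ex}_SX$ leaves an $S$-closed set, because moving $y_i$ just above a minimum removes only the point that attains it. By general position, $F$ is a face split by $S$ if and only if

$$\mathrm{ex}_SF=\mathrm{ex}_TF=F=\mathrm{cl}_SF\cap\mathrm{cl}_TF. \tag{3}$$

After repeated rows and columns are deleted, the matrix has the rows

$$\rho_X(Y)=\mathbf 1[X\cap Y=\emptyset],$$

where $X$ is $S$-closed and $Y$ is $T$-closed. Note that $\rho_{X\setminus E'}(Y)=\mathbf 1[X\cap Y\subseteq E']$. For $E\subseteq\mathrm{ex}_SX$, inclusion–exclusion therefore gives

$$\mathbf 1[X\cap Y=E]=\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}\rho_{X\setminus E'}(Y). \tag{4}$$

*Upper bound.* Suppose that $F=\mathrm{ex}_SX$ is not a split face. By (3), one of two cases occurs.

- Some $q\notin F$ lies in $X\cap\mathrm{cl}_TF$. Every $Y$ containing $F$ then contains $q$. Take $E=F$.
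- Some $p\in F$ is not in $\mathrm{ex}_TF$. Every $Y$ containing $F\setminus\{p\}$ then contains $p$. Take $E=F\setminus\{p\}$.

In both cases the left side of (4) vanishes for all $Y$. So $\rho_X$ is a combination of rows belonging to proper subsets of $X$. By induction on $|X|$, the row space is spanned by the rows of the sets $\mathrm{cl}_SF$ with $F$ a split face.

*Lower bound.* For a split face $F$, the function $\delta_F(Y)=\mathbf 1[\mathrm{cl}_SF\cap Y=F]$ lies in the row space by (4). By (3), $\delta_F(\mathrm{cl}_TF)=1$. If $F'$ is another split face and $\delta_F(\mathrm{cl}_TF')\ne0$, then $\mathrm{cl}_TF\subseteq\mathrm{cl}_TF'$. The inclusion is strict, since $\mathrm{ex}_T$ recovers $F$ and $F'$ from these sets. When the split faces are ordered by $|\mathrm{cl}_TF|$, the matrix $\big(\delta_F(\mathrm{cl}_TF')\big)$ is thus triangular with unit diagonal. Hence the $\delta_F$ are linearly independent. ∎

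In particular, $R(\mathcal P)\ge n+1$.

**Example 2.** For the set of Example 1, Theorem 2 gives $N=8$. Theorem 3 gives $R_{\{1,2\}}=3$ and $R_{\{1,3\}}=4$. Inclusion–exclusion over the two points uses four terms, so $R=4$.

### 4.3 Comparing boxes with arbitrary formulas

Let $s=\lfloor d/2\rfloor$, and let $c(F)$ be the number of $s$-element sets that split the essential face $F$. If $F$ is nonempty with block sizes $a_1,\dots,a_k$, then $c(F)$ is the coefficient of $x^s$ in

$$\prod_{j=1}^k\big((1+x)^{a_j}-1-x^{a_j}\big). \tag{5}$$

Summing Theorem 3 over all $s$-element sets gives $\binom dsR(\mathcal P)\ge\sum_Fc(F)$. Together with Theorem 2, this yields

$$\frac{N(\mathcal P)}{R(\mathcal P)}\le\max_F\ \binom ds\frac{w(F)}{c(F)}. \tag{6}$$

The expression under the maximum equals $1$ for the empty face and $d-1$ for a single point.

#### 4.3.1 Up to six objectives

For $d\le6$, the remaining possibilities are as follows.

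| $d$ | Block sizes | $w$ | $c$ | $\binom ds w/c$ |
|---|---|---|---|---|
| 4 | 2, 2 | 1 | 4 | 3/2 |
| 5 | 2, 3 | 2 | 6 | 10/3 |
| 6 | 2, 4 | 3 | 12 | 5 |
| 6 | 3, 3 | 4 | 18 | 40/9 |
| 6 | 2, 2, 2 | 1 | 8 | 5/2 |

Hence $\kappa_d\le d-1$. A chain of $n$ points has $R\le n+1$ and $N\ge(d-1)n+1$, so $\kappa_d=d-1$. In these dimensions $d-1\ge B_d$, so the lower bound in Theorem 1 also holds.

#### 4.3.2 Higher dimensional cases

Each factor of (5) has a symmetric, unimodal sequence of nonnegative coefficients. These properties are preserved by products [21, Proposition 1]. The product is centred at $d/2$, so $c(F)$ is its largest coefficient. It has $u+1$ nonzero coefficients, where $u=\sum_j(a_j-2)$. Therefore

$$c(F)\ge\frac1{u+1}\prod_j(2^{a_j}-2).$$

For $a\ge2$ we have

$$\frac{a-1}{2^a-2}\le\frac12\Big(\frac23\Big)^{a-2}=2^{-a/2}\Big(\frac89\Big)^{(a-2)/2}.$$

This is checked directly for $a\le4$. For $a\ge4$, increasing $a$ by one multiplies the left side by at most $a/(2a-2)\le2/3$. Consequently,

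$$\binom ds\frac{w(F)}{c(F)}\le B_d\,(u+1)\Big(\frac89\Big)^{u/2}<7B_d,$$

since the maximum over integers $u\ge0$ is $17(8/9)^8<6.7$. By (6), $\kappa_d\le7B_d$ for every $d\ge2$.

### 4.4 Fronts with short formulas

It remains to prove the lower bound for $d\ge7$. The construction combines many products of planar staircases, which pair the objectives in different ways. One such product is the worst-case example of [13, 14]. The saving arises because different products can share their terms.

That independent tensors can share terms was found by Schönhage [18] for border rank and by Shitov [20] for rank; see [5] for border rank in higher order. Lemma 4 adapts the abelian group constructions of Cohn et al. [6], which exclude unwanted solutions by forcing some coordinates to be nonzero.

#### 4.4.1 The even case

Let $d=2k$ with $k\ge2$. A set $S\subseteq[d]$ *splits* a perfect matching $M$ of $[d]$ if it contains exactly one element of each pair of $M$. Let $H$ be a finite vector space over $\mathbb F_2$. For $h\in H^d$, write $h(S)=\sum_{i\in S}h_i$.

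A family $(M_t,h^t)$, $t\in[K]$, of perfect matchings and vectors with $h^t([d])=0$ is *separated* if

$$h^t(S)\ne h^{t'}(S)\quad\text{whenever $t\ne t'$ and $S$ splits both $M_t$ and $M_{t'}$.}$$

**Lemma 3.** *For every $\varepsilon>0$ and all sufficiently large $H$, there is a separated family with $K\ge(1-\varepsilon)B_d|H|$.*

*Proof.* We use the following form of Pippenger's theorem [17]. For all $b\ge2$ and $\varepsilon>0$ there is $\delta>0$ with this property: if a $b$-uniform, $\Delta$-regular hypergraph has sufficiently many vertices, and any two vertices lie in at most $\delta\Delta$ common edges, then some pairwise disjoint edges cover at least a fraction $1-\varepsilon$ of the vertices.

Take as vertices the pairs $(S,a)$ with $|S|=k$, $1\in S$ and $a\in H$. Each $(M,h)$ with $h([d])=0$ defines the edge

$$\{(S,h(S)):1\in S,\ S\text{ splits }M\},$$

which has $2^{k-1}$ elements.

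A vertex lies in the edges of exactly $k!\,|H|^{d-2}$ pairs $(M,h)$. Two vertices with the same set $S$ lie in no common edge. Two vertices with sets $S\ne S'$ lie in the edges of at most $k!\,|H|^{d-3}$ pairs, because the characteristic vectors of $S$, $S'$ and $[d]$ are independent over $\mathbb F_2$.

Every edge arises from the same number of pairs. Indeed, the edge determines $M$, and it determines $h$ up to the kernel of a linear map. By symmetry, the size of this kernel does not depend on $M$.

The hypergraph is therefore regular, and the theorem applies once $|H|$ is large and $1/|H|\le\delta$. It gives at least

$$(1-\varepsilon)\,\tfrac12\tbinom dk|H|\big/2^{k-1}=(1-\varepsilon)B_d|H|$$

disjoint edges. Choose one pair $(M,h)$ for each of them. Since $h(S)=h([d]\setminus S)$, this family is separated. ∎

Fix a separated family. Define $W_\nu$ on $([K]\times[\nu])^d$ as follows. Its value at $((t_1,x_1),\dots,(t_d,x_d))$ is $1$ if all $t_i$ equal a common $t$ and $x_i=x_j$ for every $\{i,j\}\in M_t$. Otherwise its value is $0$.

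**Lemma 4.** *Along a sequence $\nu\to\infty$, the rank of $W_\nu$ is at most $(1+o(1))|H|\nu^k$.*

*Proof.* Let $V$ be a large finite vector space over $\mathbb F_2$. Choose linearly independent vectors $v_{t,i}\in V$ for $t\in[K]$ and $i\in[d]$, and let $V_0$ be their span.

Put $C=M_1\times\dots\times M_K$. An element $c\in C$ selects one pair $c_t$ from each matching. For $e\in M_t$, the set $C(t,e)=\{c:c_t=e\}$ has $k^{K-1}$ elements. Set

$$\nu=(|V|-|V_0|)^{k^{K-1}},$$

and for each $(t,e)$ identify $[\nu]$ with the set of functions $C(t,e)\to V\setminus V_0$.

Let $G=H\times V^C$. For $i\in e\in M_t$ and such a function $x$, define $g_i(t,x)\in G$. Its $H$-component is $h^t_i$, and its component at $c\in C$ is

$$\begin{cases}v_{t,i}&\text{if }i\notin c_t,\\ x(c)&\text{if }i=\min c_t,\\ x(c)+\sum_{j\notin c_t}v_{t,j}&\text{if }i=\max c_t.\end{cases}$$

This component lies outside $V_0$ exactly when $i\in c_t$. We claim that

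$$W_\nu\big((t_1,x_1),\dots,(t_d,x_d)\big)=\mathbf 1\Big[\sum_ig_i(t_i,x_i)=0\Big]. \tag{7}$$

Suppose first that all $t_i$ equal $t$. The $H$-component of the sum is $h^t([d])=0$. If $c_t=\{i,j\}$, the component at $c$ is $x_i(c)+x_j(c)$. So (7) holds.

Suppose now that the $t_i$ are not all equal. Put $S_t=\{i:t_i=t\}$ and $m_t=\min_{e\in M_t}|e\cap S_t|$, and choose $c\in C$ attaining all these minima. Exactly $\sum_tm_t$ summands have their component at $c$ outside $V_0$. Moreover,

$$2k=\sum_t|S_t|\ge k\sum_tm_t .$$

There are three cases.

- If $\sum_tm_t=0$, the component at $c$ is $\sum_iv_{t_i,i}\ne0$.
- If $\sum_tm_t=1$, the component at $c$ lies outside $V_0$.
- If $\sum_tm_t=2$, then $|S_t|=km_t$ for all $t$. So exactly two sets $S_t,S_{t'}$ are nonempty. They are complementary, and $S_t$ splits both $M_t$ and $M_{t'}$. The $H$-component is $h^t(S_t)+h^{t'}(S_t)$, which is nonzero because the family is separated.

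This proves (7). The right side of (7) equals

$$\frac1{|G|}\sum_\chi\prod_i\chi\big(g_i(t_i,x_i)\big),$$

where $\chi$ ranges over the characters of $G$. These take the values $\pm1$, so the real rank of $W_\nu$ is at most $|G|=|H|\,|V|^{k^K}$. This is $(1+o(1))|H|\nu^k$ as $|V|\to\infty$. ∎

*Construction of the front.* Let $e=\{i,j\}$, with $i<j$, be the $b$-th pair of $M_t$, where $b\in[k]$. Define a chain $Q_{t,e}$ of $\nu$ points. Its $x$-th point has the value $x$ in coordinate $i$, the value $\nu+1-x$ in coordinate $j$, and the value $(b+1)\nu+1-x$ in all other coordinates. Then translate this chain by $td\nu\,(1,-1,\dots,-1)$.

Put $\mathcal P_t=\bigcup_eQ_{t,e}$ and $\mathcal P=\bigcup_t\mathcal P_t$, and choose $r$ below all these points. For $t<t'$, every point of $\mathcal P_t$ is smaller than every point of $\mathcal P_{t'}$ in the first coordinate and larger in all others. Within $\mathcal P_t$, the points of $Q_{t,e}$ are smaller than those of the other chains in both coordinates of $e$. The set $\mathcal P$ is thus mutually non-dominated, and it is in general position.

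*Number of boxes.* Fix $t$ and choose one point from each chain $Q_{t,e}$. The blocks of the resulting set $F$ are the pairs of $M_t$. No point of $Q_{t,e}$ exceeds $\wedge F$ in both coordinates of $e$. No point of another $\mathcal P_{t'}$ exceeds it in both of the first two coordinates. So $F$ is an essential face, and Theorem 2 gives

$$N(\mathcal P)\ge K\nu^k. \tag{8}$$

*Length of a formula.* Write $D_t=D(\mathcal P_t)$. The indices $t$ for which $D_t$ contains a given point are consecutive. Hence

$$\mathbf 1_U=1-\sum_{t=1}^K\mathbf 1_{D_t}+\sum_{t=1}^{K-1}\mathbf 1_{D_t\cap D_{t+1}}. \tag{9}$$

Each $D(Q_{t,e})$ is a disjoint union of $\nu$ boxes. By inclusion–exclusion over the $k$ chains, $\mathbf 1_{D_t}$ equals $(-1)^{k+1}\mathbf 1_{Z_t}$ plus at most $2^k\nu^{k-1}$ signed boxes, where $Z_t=\bigcap_eD(Q_{t,e})$.

The set $Z_t$ is the product, over $e=\{i,j\}\in M_t$, of the projections of $D(Q_{t,e})$ onto the coordinates $i,j$. Each projection is a disjoint union of $\nu$ rectangles $I_{i,t,x}\times I_{j,t,x}$. Therefore

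$$\sum_t\mathbf 1_{Z_t}(y)=\sum_{(t_1,x_1),\dots,(t_d,x_d)}W_\nu\big((t_1,x_1),\dots,(t_d,x_d)\big)\prod_i\mathbf 1_{I_{i,t_i,x_i}}(y_i),$$

and the rank of this function is at most the rank of $W_\nu$.

The set $D_t\cap D_{t+1}$ is the product of $(r_1,\max_{p\in\mathcal P_t}p_1]$ and the projection of $D_{t+1}$ onto the coordinates $2,\dots,d$. In this projection, the chain whose increasing coordinate is $1$ dominates a single box. Each of the other $k-1$ chains dominates a disjoint union of $\nu$ boxes. Inclusion–exclusion again gives at most $2^k\nu^{k-1}$ signed boxes.

Now (9) and Lemma 4 yield

$$R(\mathcal P)\le(1+o(1))|H|\nu^k+2K\,2^k\nu^{k-1}+1 .$$

Letting $\nu\to\infty$ and using (8), we obtain $\kappa_d\ge K/|H|$. By Lemma 3, $\kappa_d\ge B_d$.

#### 4.4.2 The odd case

Let $d\ge7$ be odd, and let $\mathcal P\subset\mathbb R^{d-3}$ be one of the fronts just constructed. Let $Q$ be a chain of $m$ points in $(0,1)^3$, with reference point $0$.

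Form $\tilde{\mathcal P}$ by appending to the points of $\mathcal P$ three coordinates with distinct values above $1$. Form a chain $\tilde Q$ by prepending to the points of $Q$ coordinates that decrease along $Q$ and exceed all coordinates of $\mathcal P$. The set $\mathcal P'=\tilde{\mathcal P}\cup\tilde Q$ is mutually non-dominated and in general position.

Since $D(\tilde{\mathcal P})\cap D(\tilde Q)=D(\mathcal P)\times D(Q)$, we have

$$\mathbf 1_{U(\mathcal P')}=\mathbf 1_{U(\tilde{\mathcal P})}-\mathbf 1_{D(\tilde Q)}+\mathbf 1_{D(\mathcal P)\times D(Q)} .$$

Hence $R(\mathcal P')\le R(\tilde{\mathcal P})+(R(\mathcal P)+2)m$.

An essential face $F$ of $\mathcal P$ and a point of $Q$ together give an essential face of $\mathcal P'$ of weight at least $2w(F)$. So $N(\mathcal P')\ge2mN(\mathcal P)$. Letting $m\to\infty$ gives

$$\kappa_d\ge\frac{2N(\mathcal P)}{R(\mathcal P)+2}.$$

In the even construction, $R(\mathcal P)\ge|\mathcal P|+1$ tends to infinity. It follows that $\kappa_d\ge2B_{d-3}$. Finally, $B_d\le2\sqrt2\,B_{d-3}$, because a central binomial coefficient at most doubles when $d$ increases by one. This completes the proof of Theorem 1. ∎

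### 4.5 Probability of Improvement (PoI)

The PoI is the Gaussian measure of $U$ for $r=(-\infty,\dots,-\infty)$. This choice of $r$ does not change the array $\tau$ in the proof of Lemma 1. The function $g_{i,j}$ is now the Gaussian measure of $I_{i,j}$.

If $\sum_jc_jg_{i,j}$ vanishes, its first derivative shows that the step function $c$ has no jumps. Then $c$ is constant, and it is zero because $\sum_jg_{i,j}=1$. Lemma 1 therefore holds for the PoI, and the shortest PoI formula also has exactly $R(\mathcal P)$ terms.

## 5 Benchmark Fronts

### 5.1 Random points on a linear front

Bringmann and Friedrich [3] studied the average running time of hypervolume computation for uniform points on a simplex. In the same model, the leading constant of the number of boxes can be determined.

**Theorem 4.** *Let $\mathcal P$ consist of $n$ independent uniform points of $\{y>0:\sum_iy_i=1\}$, and let $r=0$. For fixed $d$,*

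$$\mathbb E\,N(\mathcal P)=(d-1)^{d-2}\,n+O\big(n^{(d-2)/(d-1)}\big).$$

*Proof.* General position holds almost surely. Let $l\ge0$ and $s=1-\sum_il_i>0$. A random point exceeds $l$ with probability $s^{d-1}$. The density for it to equal $l$ in a given coordinate and to exceed $l$ in all others is $(d-1)s^{d-2}$.

A local lower bound has $j\ge1$ coordinates with distinct owners, and its other coordinates are $0$. Integrating over the $j$ owned values shows that the expected number of such bounds is

$$\binom dj\frac{n!}{(n-j)!}\int_0^1\big((d-1)s^{d-2}\big)^j(1-s^{d-1})^{n-j}\frac{(1-s)^{j-1}}{(j-1)!}\,ds .$$

With $v=s^{d-1}$ and $\alpha=(d-2)/(d-1)$, this becomes

$$\binom dj\frac{n!}{(n-j)!}\frac{(d-1)^{j-1}}{(j-1)!}\int_0^1v^{(j-1)\alpha}(1-v)^{n-j}\big(1-v^{1/(d-1)}\big)^{j-1}dv .$$

For fixed $\beta\ge0$, we have $\int_0^1v^\beta(1-v)^{n-j}dv=O(n^{-\beta-1})$. The terms with $j<d$ are thus $O(n^{(j-1)/(d-1)})=O(n^\alpha)$.

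For $j=d$, the last factor of the integrand is $1-O(v^{1/(d-1)})$, and the error contributes $O(n^\alpha)$. The main part is a Beta integral and equals

$$\frac{n!}{(n-d)!}\cdot\frac{(d-1)^{d-1}}{(d-1)!}\cdot\frac{(d-2)!\,(n-d)!}{(n-1)!}=(d-1)^{d-2}n .$$

Lemma 2 completes the proof. ∎

On these fronts, the counts $n+1$ and $2n+1$ are followed by about $9n$, $64n$ and $625n$ boxes for $d=4,5,6$. By Theorem 1, the shortest formula has asymptotically at least $(d-1)^{d-2}/(7B_d)$ terms per point on average, a number that grows faster than exponentially in $d$.

Yang et al. [24] suggested divide-and-conquer methods as a way to improve the average case. No such method can avoid this growth if its output is a sum of products, for instance a list of signed boxes.

### 5.2 Lattice points on a linear front

Ties occur for integer-valued objectives and for evenly spaced points on a linear front. They change the answer from a constant factor to a power.

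**Theorem 5.** *Every $\mathcal P$, with or without ties, satisfies $N(\mathcal P)\le R(\mathcal P)^{d-1}$. For $m\ge d$ and $r=0$, the lattice front $\mathcal P_m=\{p\in\mathbb Z_{>0}^d:\sum_ip_i=m\}$ satisfies*

$$R(\mathcal P_m)\le dm,\qquad N(\mathcal P_m)\ge\binom m{d-1}.$$

*Hence the exponent $d-1$ cannot be reduced.*

*Proof.* The sections of $U$ perpendicular to one axis are nonempty and nested. The indicators of the distinct sections are therefore linearly independent, so there are at most $R(\mathcal P)$ of them. Each section occurs on an interval of that axis. Cut the first $d-1$ axes into these intervals. Over each resulting cell, $U$ is a single box. This proves the first claim.

For $\mathcal P_m$, put $c_i=\min(\lceil y_i\rceil,m)$. Then $y\in U$ if and only if $\sum_ic_i>m$. The matrix $(j^s)_{j,s\in[dm]}$ is invertible, so there are real numbers $\gamma_j$ with $\sum_j\gamma_jj^s=\mathbf 1[s>m]$ for all $s\in[dm]$. Thus

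$$\mathbf 1_U(y)=\sum_{j=1}^{dm}\gamma_j\prod_ij^{c_i}.$$

On the other hand, $U$ contains the $\binom m{d-1}$ positive integer vectors with sum $m+1$. The coordinatewise minimum of any two of them lies in $D(\mathcal P_m)$. They must therefore belong to different boxes. ∎

## 6 Conclusions and Outlook

This paper compared box decomposition with all exact formulas that express the EHVI or the PoI as a sum of products. In general position, both the minimum number of boxes and the ranks of all unfoldings are sums over the essential faces. As a result, no formula saves more than a factor $d-1$ for $d\le6$, or more than $\Theta(2^{d/2}/\sqrt d)$ in general, and both bounds are sharp. With ties, a formula can be as short as the $(d-1)$-th root of the number of boxes, up to a factor depending on $d$.

These bounds concern the number of terms in an exact formula. They do not restrict approximations or computations with nested sums. For example, the EHVI can be written as a hypervolume improvement [8], and Chan's algorithm [4] then evaluates it in time $n^{d/3}\,\mathrm{polylog}\,n$ for fixed $d\ge4$ without producing such a formula.

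Several questions remain for future research. The exact value of $\kappa_d$ is open for $d\ge7$. The fronts of Section 4.4 are very large, and their short formulas use factors that do not come from single intervals. It would be useful to know whether signed boxes alone can achieve the same saving. It is also open whether a nearly shortest formula can be found efficiently for fronts with ties.
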